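# The Capacity Spectra of Games With Multiple Common Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condurache, Dima, Jitaru, Oualhadj and Troquard showed that careful rational synthesis is decidable when every common resource has a given storage capacity. They also observed that limiting the storage can create an equilibrium. We call the set of capacity vectors for which a game has a solution its *spectrum*, and we ask which sets are spectra.

We answer this for every number $d$ of resources. With reachability objectives, the Nash spectra are exactly the sets of $d$-dimensional boxes accepted by a nondeterministic finite automaton walking inside the box. LTL objectives correspond to a Büchi-type acceptance condition, and subgame-perfect equilibria with LTL objectives correspond to alternating parity automata. Two players always suffice. When all capacities are equal and any number of resources is allowed, the Nash spectra, written in binary, are exactly the context-sensitive sets. Two resources suffice for a fixed game to have a PSPACE-complete Nash spectrum, or an EXPTIME-complete subgame-perfect spectrum.

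## 1 Introduction

Autonomous agents that share a battery or a water tank depend on a decision made before they start to act: someone has chosen the size of the storage. An agent who must succeed against a hostile environment never suffers from a larger storage. Among rational agents the situation is different, because the stock that pays for a joint plan can also pay for a deviation from it.

Careful rational synthesis [6] is a resource-sensitive form of rational synthesis [10]. It asks for a Nash equilibrium that meets a global objective and never depletes a common resource, where a deviation that depletes the resource is worthless. Condurache et al. [5] proved the problem undecidable with two resources. They then gave each resource a capacity beyond which production is lost, and proved 2EXPTIME-completeness for objectives in Linear-time Temporal Logic (LTL). Their running example has no solution with unlimited storage, but has one with capacities $(3,3)$.

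Solvability is therefore not monotone in the capacities. In this paper we determine how irregular it can be. We fix a game, let the capacities vary, and ask *which sets of capacity vectors can occur as the set where the game is solvable*. We call such a set a spectrum, by analogy with the spectra of first-order sentences [13].

**Example 1.** Consider the following game with one resource. The states $W_1$ and $W_2$ are sinks with loops of cost $0$.

```
   loop +2        loop -2
     s0 ---(-1)---> s1 ---(0)---> s2 ---(0)---> W1
                                   |
                                   +---(-1)---> W2
```

Player 1 controls $s_0$ and $s_1$ and wants to reach $W_1$, as does the system. Player 2 controls $s_2$ and wants to reach $W_2$. The storage is initially empty. It must be empty again at $s_2$, or Player 2 will deviate.

If the capacity is even, the level is even at $s_0$ and odd at $s_1$, so there is no solution. If it is odd, Player 1 can let the storage overflow at $s_0$. This changes the parity, and she can then empty the storage at $s_1$. The spectrum is the set of odd numbers.

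The general answer is given by finite automata that walk in the box $[0,B_1]\times\dots\times[0,B_d]$ and can see only its walls.

| Games with $d$ resources | Automata in $d$-dimensional boxes | Equal capacities, in binary, over all $d$ |
|---|---|---|
| Nash, reachability | nondeterministic, finite acceptance | $\mathsf{NSPACE}(n)$ |
| Nash, LTL | nondeterministic, recurrent acceptance | $\mathsf{NSPACE}(n)$ |
| subgame-perfect, LTL | alternating, parity acceptance | $\mathsf{DTIME}(2^{O(n)})$ |

Every entry is an exact characterisation (Theorems 9, 13 and 15). For instance, a walking automaton can test whether the sides of a rectangle are coprime [16]. Hence some two-resource game is solvable exactly when its two capacities are positive and coprime.

Two difficulties arise in Section 3. First, the punishments that support a Nash equilibrium are zero-sum games on the box, so one might expect alternation. We show that for a fixed game they contribute only finitely many threshold tests. Second, no player can test whether a storage is full, and overflow is silent. We recover this test without any additional resource, by developing the parity argument of Example 1. Section 4 shows that alternation does appear once threats have to be credible. Section 5 derives separation and complexity results.

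The closest work is [5], which takes the capacities as part of the input and proposes unspecified bounds as a subject for future work. Its unfolding takes time exponential in the binary capacities even for a fixed game. For a fixed game we obtain nondeterministic linear space, together with PSPACE-hardness. Saturating capacities are the weak upper bounds of [2]. Juhl, Larsen and Raskin [14] study the sets of bounds that suffice in zero-sum energy games, and for weak bounds these sets are upward closed. Later work on equilibria treats non-cooperative synthesis with common resources [7] and games with one energy level per player [3]. Hardness results for bounded resources and counters are known when the model is part of the input [8, 9]. To our knowledge, the sets of capacities admitting an equilibrium have not been characterised before.

Walking automata are due to Blum and Hewitt [1]. Our separations transfer to games an argument of Kari and Moore [15] and a theorem of Monien [18].

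## 2 Games and automata

Vectors are compared componentwise, and $\mathbf 1_j$ is the $j$-th unit vector. Throughout, $d\ge1$.

### 2.1 Arenas, resources and objectives

**Games.** We use the model of [5]. An arena has a finite set $S$ of states partitioned among finitely many players, an initial state $s_0$, and a set $E$ of edges in which every state has a successor. States are labelled with atomic propositions. A *game* $\mathcal G$ with $d$ resources is an arena with a function $\mathsf{cost}:E\to\mathbb Z^d$, an LTL objective $\mathsf{Obj}_i$ for each player $i$, and a global LTL objective $\mathsf{Obj}$. It is a *reachability game* if all these objectives have the form $\Diamond p$. This includes the objective $\mathsf{true}$.

Histories and plays are the finite and infinite paths from $s_0$. A strategy of player $i$ chooses a successor after every history ending in a state of $i$. A profile consists of one strategy per player. A *sink* is a state whose only edge is a loop of cost $0$.

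**Capacities.** Let $B\in\mathbb N^d$ be a capacity vector and $c\in\mathbb N^d$ an initial stock. The *levels* along a path $t_0t_1\dots$ are

$$c_0=\min(c,B),\qquad c_{k+1}=\min\bigl(c_k+\mathsf{cost}(t_k,t_{k+1}),\,B\bigr).$$

The path is *safe* for $(c,B)$ if all its levels are nonnegative. For histories and plays we take $c=0$. The payoff of player $i$ is $1$ if the play is safe and satisfies $\mathsf{Obj}_i$, and $0$ otherwise.

### 2.2 Solution concepts and spectra

A profile is a *Nash equilibrium* if no player can increase his payoff by changing only his own strategy. It is *subgame-perfect* if this also holds after every history, with payoffs computed on the whole play.

A *Nash solution* is a Nash equilibrium whose outcome is safe and satisfies $\mathsf{Obj}$. These are the solutions to careful cooperative rational synthesis in [5]. *Subgame-perfect solutions* are defined likewise.

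The *Nash spectrum* of $\mathcal G$ is the set of $B\in\mathbb N^d$ for which there is a Nash solution. The *subgame-perfect spectrum* is defined likewise. If $X$ is a spectrum, then $\{b:(b,\dots,b)\in X\}$ is the corresponding *uniform* spectrum.

### 2.3 Box automata and tank automata

**Instructions.** An automaton of dimension $d$ has a finite set $Q$ of states, an initial state $q_0$, and finitely many transitions $(q,\mathit{op},q')$. On input $B\in\mathbb N^d$, it works on counters $x_j\in\{0,\dots,B_j\}$, all initially $0$. The instruction $\mathit{op}$ is $\mathsf{skip}$ or one of the following.

| Instruction | Enabled when | Effect |
|---|---|---|
| $\mathsf{down}_j$ | $x_j>0$ | $x_j:=x_j-1$ |
| $\mathsf{bot}_j$ | $x_j=0$ | none |
| $\mathsf{up}_j$ | $x_j<B_j$ | $x_j:=x_j+1$ |
| $\mathsf{top}_j$ | $x_j=B_j$ | none |
| $\mathsf{add}_j$ | always | $x_j:=\min(x_j+1,B_j)$ |

A *box automaton* does not use $\mathsf{add}$. A *tank automaton* uses neither $\mathsf{up}$ nor $\mathsf{top}$. We call $\mathsf{bot}_j$ and $\mathsf{top}_j$ the *tests* of counter $j$.

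**Acceptance.** Given a set $F$ of final states, the input $B$ is accepted

- with *finite* acceptance, if some run reaches $F$;
- with *Büchi* acceptance, if some run visits $F$ infinitely often;
- with *recurrent* acceptance, if some run visits $F$ infinitely often and tests every counter infinitely often.

Two-dimensional box automata with finite acceptance are the four-way automata of [1] on pictures over one letter.

In an *alternating* automaton, each state belongs to Eve or to Adam and has a priority in $\mathbb N$. The owner of the current state chooses an enabled transition, and loses if there is none. Eve wins an infinite run if the largest priority seen infinitely often is even. The input is accepted if she has a winning strategy. Auxiliary states in our constructions have priority $0$ unless stated otherwise.

**Classical facts.** We use the following results, for which see [11]. In a finite two-player parity game the two winning regions partition the vertices, and each player has one positional strategy that wins from his whole region. LTL formulas can be translated into nondeterministic Büchi automata and into deterministic parity automata. Monadic second-order (MSO) formulas can be translated into finite automata over finite words, and into nondeterministic parity automata over infinite trees.

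## 3 Nash equilibria and nondeterminism

We first show that games and tank automata define the same sets. We then show that tank automata and box automata do.

### 3.1 From games to tank automata

Fix a game $\mathcal G$. Taking the product of its arena with deterministic parity automata does not change its spectrum. We may thus assume that all objectives are parity conditions on states, and in particular that they are prefix-independent. For $\Diamond p$ we use the automaton that remembers whether $p$ has been seen.

For a state $s$ and a player $i$, we define two subsets of $\mathbb N^d\times\mathbb N^d$.

- $U_{i,s}$ contains $(c,B)$ if player $i$ has a strategy from $s$ such that every compatible infinite path is safe for $(c,B)$ and satisfies $\mathsf{Obj}_i$.
- $V_s$ contains $(c,B)$ if some infinite path from $s$ is safe for $(c,B)$.

Note that $U_{i,s}\subseteq V_s$. For fixed $B$, consider the unfolding whose vertices are the configurations $(s,c)$ with $0\le c\le B$, together with a depletion vertex where everyone loses. The sets $U_{i,s}$ describe the winning region of player $i$ against all the others in this finite parity game.

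**Lemma 2.** *There is a number $K$, depending only on $\mathcal G$, such that membership of $(c,B)$ in any $U_{i,s}$ or $V_s$ depends only on the numbers $\min(c_j,K)$ and $\min(B_j,K)$, for $1\le j\le d$.*

*Proof.* By induction along a fixed path, every level is nondecreasing in $(c,B)$. The paths compatible with a strategy do not depend on $(c,B)$. Hence all these sets are upward closed in $\mathbb N^{2d}$. By Dickson's lemma, each has finitely many minimal elements. Let $K$ bound all their entries. A vector dominates one of these elements iff its truncation at $K$ does. ∎

We only need the existence of $K$. The next lemma is the usual characterisation of Nash outcomes (see, e.g., [3]).

**Lemma 3.** *A safe play $\pi=s_0s_1\dots$ with levels $c_0,c_1,\dots$ is the outcome of a Nash equilibrium iff $(c_k,B)\notin U_{i,s_k}$ for every $k$ and every player $i$ whose objective $\pi$ violates.*

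*Proof.* **Left to right.** If $(c_k,B)\in U_{i,s_k}$, then player $i$ obtains payoff $1$ by following $\pi$ up to position $k$ and then using his winning strategy.

**Right to left.** All players follow $\pi$. A player whose objective is satisfied has nothing to gain. Suppose that some other player $i$ is the first to leave $\pi$, at position $k$. By determinacy, the remaining players have a joint strategy from $(s_k,c_k)$ that holds him to payoff $0$, and they switch to it. ∎

**Lemma 4.** *If $c\le B$ and $(c,B)\in V_s$, then there is a safe infinite path from $(s,c)$ that satisfies the objective of every player whose winning region it visits.*

*Proof.* Call $(t,c')$ viable if $(c',B)\in V_t$. Inside his own winning region, each player uses his positional winning strategy. Elsewhere he moves to a viable configuration, which is possible from any viable configuration. Winning regions consist of viable configurations, so the resulting path stays viable and is safe. Once it enters the winning region of player $i$, it stays there and follows his winning strategy. ∎

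**Proposition 5.** *The Nash spectrum of a game with $d$ resources is accepted by a $d$-dimensional tank automaton with Büchi acceptance. For a reachability game, it is also accepted by one with finite acceptance.*

*Proof.* A tank automaton can read $\min(x_j,K)$ without changing $x_j$. It guesses $k\le K$, executes $\mathsf{down}_j$ $k$ times, executes $\mathsf{bot}_j$ if $k<K$, and then executes $\mathsf{add}_j$ $k$ times. At the start it can also read $\min(B_j,K)$, by adding $K$ units and counting while it empties the counter. By Lemma 2, it can therefore decide at any time whether $(x,B)$ belongs to $U_{i,s}$ or $V_s$.

The automaton guesses a set $I$ of players and then guesses a play edge by edge. It applies the costs with $\mathsf{add}$ and $\mathsf{down}$, so its counters hold the levels and it blocks on depletion. At each state $s$ of the play, it also blocks if $(x,B)\in U_{i,s}$ for some $i\notin I$. In its control it runs a Büchi automaton for $\mathsf{Obj}\wedge\bigwedge_{i\in I}\mathsf{Obj}_i$. By Lemma 3, an accepting run gives a solution. Conversely, a solution gives an accepting run in which $I$ is its set of winners.

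For a reachability game, the automaton instead accepts at a state $s$ if three conditions hold: the check above has been passed, the targets of $\mathsf{Obj}$ and of all players in $I$ have been seen, and $(x,B)\in V_s$. Every solution has such a prefix. Conversely, extend such a prefix by the path of Lemma 4. A player who loses the resulting play is outside $I$, so the prefix avoids his winning region. By Lemma 4 the extension avoids it too. Lemma 3 then gives a solution. ∎

### 3.2 From tank automata to games

We use the idea of [5] that a second player enforces an upper guard by being tempted to deviate.

**Construction.** Given a tank automaton, we create a game state for each of its states and each of its transitions, and two sinks $W_1,W_2$. The initial state is $q_0$.

A transition $\tau=(q,\mathit{op},q')$ gives edges $q\to\tau\to q'$. The first edge costs $\mathbf 1_j$ for $\mathsf{add}_j$, costs $-\mathbf 1_j$ for $\mathsf{down}_j$, and costs $0$ otherwise. The second edge costs $0$. If $\mathit{op}=\mathsf{bot}_j$, then $\tau$ belongs to Player 2 and has a further edge to $W_2$ of cost $-\mathbf 1_j$. All other states belong to Player 1. To avoid dead ends, every $q\in Q$ has an edge of cost $0$ to $W_2$.

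Let $\mathsf{Obj}_2=\Diamond W_2$. For Büchi acceptance, let $\mathsf{Obj}=\mathsf{Obj}_1=\Box\Diamond F$. For finite acceptance, add edges of cost $0$ from $F$ to $W_1$, and let $\mathsf{Obj}=\mathsf{Obj}_1=\Diamond W_1$.

**Proposition 6.** *The automaton accepts $B$ iff this game has a Nash solution with capacities $B$.*

*Proof.* **Left to right.** Both players follow an accepting run, and in the finite case Player 1 then moves to $W_1$. The play is safe and Player 1 wins. Player 2 can deviate only at a test $\mathsf{bot}_j$. Resource $j$ is empty there, so his deviation is unsafe.

**Right to left.** The outcome of a solution avoids $W_2$, so Player 2 has payoff $0$. Hence resource $j$ is empty at every test $\mathsf{bot}_j$, since otherwise he would move safely to $W_2$. Since the outcome is safe, every $\mathsf{down}_j$ on it is enabled. It thus describes an accepting run. ∎

### 3.3 Detecting a full tank

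The usual simulation of $\mathsf{top}_j$ keeps $B_j-x_j$ in a second counter, which would change the dimension. We avoid this with two ideas. The tank measures the distance to the wall that will be tested *next*. Moreover, it moves in steps of two, so that an overflow leaves a permanent trace in its parity.

Consider a single counter. A *phase* is a word in $\{\mathsf{up},\mathsf{down}\}^*\{\mathsf{bot},\mathsf{top}\}$. A word is *closed* if it is a finite or infinite concatenation of phases. It is *$b$-legal* if a box counter of capacity $b$ can execute it from $0$. A *checker* is a nondeterministic finite control with one tank. It reads a word letter by letter, executing finitely many tank instructions at the start and for each letter.

**Lemma 7.** *There is a checker such that, for every $b\in\mathbb N$ and every closed word $w$, it can read all of $w$ with a tank of capacity $b$ iff $w$ is $b$-legal.*

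*Proof.* The checker first guesses whether $b=0$. It confirms $b=0$ by $\mathsf{add},\mathsf{bot}$, and then allows exactly the letters $\mathsf{bot}$ and $\mathsf{top}$. It confirms $b\ge1$ by $\mathsf{add},\mathsf{down}$. Assume from now on that $b\ge1$, and let $x$ be the content of the tank.

**The parity of the capacity.** The checker guesses $e\in\{0,1\}$ and puts $e$ units in the tank. It uses two routines.

- To *verify* is to execute $\mathsf{down}^e\,\mathsf{bot}\,\mathsf{add}^e$. This succeeds iff $x=e$, and leaves $x$ unchanged.
- To *prime* is to add two units some finite number of times, and then remove one unit.

The checker primes, removes two units some number of times, and verifies. Suppose $e\equiv b\pmod 2$. Then adding two units preserves the parity of $x$ even on overflow, so priming changes the parity and the verification fails. Suppose $e\not\equiv b$. Then priming can yield $b-1\equiv e$, and the verification can succeed. We may therefore assume that $e\equiv b-1$ and $x=e$.

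Call the tank *spoiled* if $x\equiv b\pmod 2$. A spoiled tank stays spoiled when two units are added or removed, and it fails every verification.

**Reading a phase.** Each phase starts with $x=e$. The checker remembers the previous test $\alpha$, initially $\mathsf{bot}$. It guesses the test $\beta$ that ends the phase, and blocks if this guess turns out to be wrong.

Let $y$ be the value of the simulated counter if $\beta=\mathsf{bot}$, and $b$ minus this value if $\beta=\mathsf{top}$. Each letter $\mathsf{up}$ or $\mathsf{down}$ changes $y$ by one, with a sign known to the checker. Assume that the earlier phases were legal. Then $y$ starts at $0$ if $\alpha=\beta$, and at $b$ otherwise. The phase is legal iff $y$ stays in $[0,b]$ and ends at $0$.

The checker represents $y$ as $x+r$, where $r$ is kept in its control and

$$x\in\{e,e+2,\dots,b-1\},\qquad r\in\{0,1\}.$$

If $e=1$, we also allow $(x,r)=(1,-1)$. Every $y\in[0,b]$ has exactly one representation. In particular, $0$ is represented by $(e,-e)$ and $b$ by $(b-1,1)$. The rules are as follows.

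1. *Start.* If $\alpha=\beta$, set $r:=-e$. Otherwise prime and set $r:=1$.
2. *Increase $y$.* If $r\le0$, increment $r$. If $r=1$, add two units and set $r:=0$.
3. *Decrease $y$.* If $r=1$, set $r:=0$. If $r=0$, either remove two units and set $r:=1$, or, provided $e=1$, verify and set $r:=-1$. If $r=-1$, block.
4. *Read $\beta$.* Require $r=-e$, and verify.

Priming in rule 1 yields $x=b-1$ if it causes an overflow, which it can always choose to do. Otherwise it blocks or spoils the tank.

From a correct representation, a move that stays in $[0,b]$ has exactly one execution that does not block, and this execution gives the correct new representation. A decrease from $y=0$ blocks. An increase from $y=b$ takes $x$ from $b-1$ to $b$, and so spoils the tank. Rules 2 and 3 never repair a spoiled tank. Rule 4 succeeds exactly on the representation of $0$.

Thus the phase can be completed iff it is legal, and it then ends with $x=e$. The lemma follows by induction on the phases. ∎

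**Proposition 8.** *In each dimension, box automata and tank automata with finite acceptance accept the same sets. So do box automata with recurrent acceptance and tank automata with Büchi acceptance.*

*Proof.* **From boxes to tanks.** For finite acceptance, we first make the automaton empty and test every counter just before accepting. For recurrent acceptance, we add a cyclic index to the control, which waits in turn for a test of each counter and for a visit to $F$. The completion of a cycle becomes the new final condition.

In both cases, every accepting path of the control graph projects to a closed word on each counter. Such a path is a run iff its $j$-th projection is $B_j$-legal for every $j$. The tank automaton guesses the path and feeds its $j$-th projection to a copy of the checker working on tank $j$. States in which a checker is still at work are not final. Lemma 7 gives the equivalence.

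**From tanks to boxes.** Replace each $\mathsf{add}_j$ by a choice between $\mathsf{up}_j$ and $\mathsf{top}_j$. This settles finite acceptance.

For recurrent acceptance, we also allow the automaton to *retire* a counter $j$ permanently. From then on, the original transitions with $\mathsf{bot}_j$ are forbidden, and extra moves $\mathsf{down}_j$ and $\mathsf{bot}_j$ are allowed at any time. Retirements and extra moves lead to a non-final copy of the current state.

A retired counter never exceeds the value it would have without the extra moves, and the other counters are exact. Hence erasing the retirements and extra moves from a recurrent accepting run leaves an accepting run of the tank automaton.

Conversely, take an accepting run of the tank automaton. If counter $j$ is tested or overflows infinitely often, then its simulation is tested infinitely often. Otherwise, let $m$ be the least value it takes infinitely often. Choose a moment after its last test and its last overflow at which it has value $m$, and after which it never drops below $m$. At that moment, retire the counter and remove $m$ units. The rest of the run remains executable. The counter now returns to $0$ infinitely often, and we test it each time. ∎

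Propositions 5, 6 and 8 together give the first main result.

**Theorem 9.** *Let $X\subseteq\mathbb N^d$.*

1. *$X$ is the Nash spectrum of a reachability game with $d$ resources iff it is accepted by a $d$-dimensional box automaton with finite acceptance.*
2. *$X$ is the Nash spectrum of a game with $d$ resources and LTL objectives iff it is accepted by a $d$-dimensional box automaton with recurrent acceptance.*

*In both cases, two players suffice.*

One player does not suffice. A one-player game is solvable iff some safe play satisfies $\mathsf{Obj}\wedge\mathsf{Obj}_1$, or some safe play satisfies $\mathsf{Obj}$ and none satisfies $\mathsf{Obj}_1$. Its spectrum is thus a Boolean combination of upward-closed sets, which the set of odd numbers is not.

## 4 Subgame-perfect equilibria and alternation

In a Nash equilibrium, the punishing players may deplete a resource on purpose. A smaller stock then never helps the deviator, as in Lemma 2. In a subgame-perfect equilibrium, a player who can still win will not deplete a resource. Scarcity can then remove a threat, and we show that this yields alternation.

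For the upper bound we use tree automata, as in [10, 19].

**Proposition 10.** *The subgame-perfect spectrum of a game with $d$ resources is accepted by a $d$-dimensional alternating box automaton.*

*Proof.* Consider the tree $S^*$, in which a node $w$ stands for the sequence $s_0w$. Let $Z_B$ be the set of nodes that are safe histories for $B$. The set of histories, their owners, and the branches satisfying each objective are MSO-definable independently of $B$. A profile is a set of nodes that selects one successor of each history. The outcomes that player $i$ can obtain by deviating after a history $h$ are the branches through $h$ that, from $h$ on, follow edges of the arena and obey the profile at the nodes of the other players. A play is safe iff it lies in $Z_B$.

Hence there is a single MSO formula $\varphi(Z)$ such that $\varphi(Z_B)$ holds iff $B$ is in the subgame-perfect spectrum. Let $M$ be an equivalent parity tree automaton. It accepts iff Eve wins the usual acceptance game, in which she chooses a transition of $M$ matching the current node and Adam chooses a child.

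A box automaton can play this game. Its control stores the state of $M$, the last state of the current sequence, and a bit saying whether the node is in $Z_B$. While the bit is $1$, the counters hold the current level. If Adam's choice is not an edge, the bit becomes $0$. Otherwise the cost is applied unit by unit. A positive unit uses $\mathsf{up}_j$ or $\mathsf{top}_j$. A negative unit uses $\mathsf{down}_j$ or $\mathsf{bot}_j$, and the latter sets the bit to $0$. In each pair exactly one instruction is enabled. Once the bit is $0$, it stays $0$. ∎

For the converse, we first remove all tests.

**Lemma 11.** *Every alternating box automaton is equivalent to an alternating automaton of the same dimension that uses only $\mathsf{add}$, $\mathsf{down}$ and $\mathsf{skip}$. No priority other than $0$ is introduced.*

*Proof.* Store the parity of each counter in the control. A player may now propose any transition with $\mathsf{up}_j$ or $\mathsf{top}_j$, whether or not it is enabled. The opponent either lets it be executed, as $\mathsf{add}_j$ or $\mathsf{skip}$ respectively, or disputes it.

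A dispute executes $\mathsf{add}_j$ and then empties counter $j$, using $\mathsf{down}_j$ and $\mathsf{bot}_j$, to find its parity. This parity equals the stored one iff the counter was full. The control thus learns whether the proposed transition was enabled. It then moves to a state without transitions, owned by the player who was wrong.

The winner of the original game wins the new one by following his strategy and disputing exactly the disabled proposals. In such plays the stored parities are correct until a dispute begins. By determinacy, the two automata are equivalent.

Next, replace each $\mathsf{bot}_j$ by a $\mathsf{skip}$ to a new state of the opponent. There he may continue to the target of the transition. He may also execute $\mathsf{down}_j$ into a state without transitions owned by the proposer. The second option is enabled exactly when the test is false, so the winner is again unchanged. ∎

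**Construction.** Take an automaton given by Lemma 11. Player 1 controls the states of Eve, and Player 2 those of Adam. Each transition $\tau$ gives edges $q\to\tau\to q'$ with costs as in Section 3.2.

Every state of Eve gets an edge of cost $0$ to a sink $W_2$ of priority $1$. Every state of Adam gets an edge of cost $0$ to a sink $W_1$ of priority $0$. Taking such an edge is called *resigning*, and this option does not change who wins the acceptance game. Finally, a new initial state $s_0$ of Player 2 has edges of cost $0$ to $q_0$ and to a sink $\mathit{ok}$ of priority $0$.

We set $\mathsf{Obj}=\Diamond\mathit{ok}$ and $\mathsf{Obj}_1=\mathsf{true}$. The objective $\mathsf{Obj}_2$ says that the largest priority seen infinitely often is odd, which is an LTL property. If all priorities of the automaton are $0$, then $\mathsf{Obj}_2$ amounts to $\Diamond W_2$ and we obtain a reachability game.

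**Proposition 12.** *The automaton accepts $B$ iff this game has a subgame-perfect solution with capacities $B$.*

*Proof.* The safe paths from $q_0$ are exactly the plays of the acceptance game with resignation.

**Left to right.** Choose positional strategies for Eve and Adam that always take enabled moves and win on their respective winning regions. The players use them after safe histories, and play arbitrarily after unsafe ones. At $s_0$, Player 2 moves to $\mathit{ok}$.

After an unsafe history all payoffs are $0$. After a safe history the continuation is safe, so Player 1 gets $1$. If the current configuration is in Adam's region, Player 2 gets $1$ as well. Otherwise, the configuration is in Eve's region or the current state is $s_0$ or $\mathit{ok}$. Since $(q_0,0)$ is in Eve's region, every continuation compatible with the strategy of Player 1 is then unsafe or violates $\mathsf{Obj}_2$. So no deviation is ever profitable.

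**Right to left.** Suppose that Adam wins from $(q_0,0)$, and take any subgame-perfect equilibrium. After a safe history, Player 1 never chooses a depleting edge, since that gives her $0$ while resigning gives her $1$. Player 2 can therefore obtain $1$ by moving to $q_0$ and following Adam's winning strategy. His equilibrium payoff is thus $1$, and the outcome does not reach $\mathit{ok}$. ∎

**Theorem 13.** *A set $X\subseteq\mathbb N^d$ is the subgame-perfect spectrum of a game with $d$ resources and LTL objectives iff it is accepted by a $d$-dimensional alternating box automaton. Two players suffice.*

## 5 Expressiveness and complexity

### 5.1 Comparing the solution concepts

The cyclic index used in Proposition 8 turns recurrent acceptance into a parity condition. Hence every Nash spectrum is the subgame-perfect spectrum of some game with the same number of resources. Subgame-perfect spectra are also closed under complement: exchange Eve and Adam, and add one to every priority.

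**Theorem 14.**

1. *With one resource, the Nash spectra and the subgame-perfect spectra are exactly the ultimately periodic sets.*
2. *For every $d\ge2$, there is a Nash spectrum $X\subseteq\mathbb N^d$ whose complement is a subgame-perfect spectrum but is not a Nash spectrum. Reachability games suffice for the two positive claims.*

*Proof.* (1) A box automaton accepts any given ultimately periodic set by counting in its control on the way to the top. Conversely, the configuration graph of a one-dimensional alternating automaton consists of $|Q|$ copies of the line $0,\dots,b$. The existence of a positional winning strategy is an MSO property of this line. It thus defines a regular unary language.

(2) We use the set and the pumping argument of Kari and Moore [15], adapted to infinite runs. Let

$$X=\{B:\ B_2=kB_1+l(B_1+1)\text{ for some }k,l\in\mathbb N\}.$$

A box automaton accepts $X$ by working in rounds. In each round it raises counters 1 and 2 together until counter 1 is full, optionally raises counter 2 once more, and empties counter 1. Before any round, it may instead accept by testing $\mathsf{top}_2$.

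To accept the complement, give all non-final states to Adam, turn the final states into states of Eve without transitions, and set all priorities to $0$. The two positive claims follow from Theorem 9 and Proposition 12.

Suppose that a box automaton with state set $Q$ accepts the complement with recurrent acceptance. Choose $a\ge2$ so large that

$$N:=|Q|(a+1)\ \le\ b:=a^2-a-1.$$

By Sylvester's formula, $b$ is the largest integer not of the form $ka+l(a+1)$. Take an accepting run on $(a,b,0,\dots,0)$, and cut it after every test of counter 2. Each piece starts and ends with $x_2\in\{0,b\}$. We adapt the pieces to the capacity $b+N!$.

A piece from bottom to bottom is kept, and a piece from top to top is shifted by $N!$. In any other piece, consider the first moments at which the distance from the starting wall is $0,1,\dots,N$. Two of these $N+1$ configurations agree on the state and on $x_1$. The segment between them increases the distance by some $\delta$ with $1\le\delta\le N$, and contains no test of counter 2. Insert $N!/\delta$ further copies of this segment. All distances stay in $[0,b+N!]$, and the piece ends at the opposite wall.

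All tests and all visits to $F$ are preserved. So $(a,b+N!,0,\dots,0)$ is accepted although it belongs to $X$, a contradiction. ∎

### 5.2 Equal capacities

For $L\subseteq\mathbb N$, let $\mathrm{bin}(L)$ be the set of binary expansions of its elements. Recall that $\mathsf{NSPACE}(n)$ is the class of context-sensitive languages. Alternating linear space equals $\mathsf{E}=\mathsf{DTIME}(2^{O(n)})$ [4].

**Theorem 15.**

1. *$L$ is the uniform Nash spectrum of some game iff $\mathrm{bin}(L)\in\mathsf{NSPACE}(n)$. Two-player reachability games suffice.*
2. *$L$ is the uniform subgame-perfect spectrum of some game iff $\mathrm{bin}(L)\in\mathsf E$.*
3. *For every $d$, reachability games with $d+1$ resources have strictly more uniform Nash spectra than reachability games with $d$ resources.*

*Proof.* On an input $B$ of binary length $n$, a configuration of a fixed box automaton takes $O(n)$ bits. An accepting path or lasso can be guessed in linear space. In the alternating case, we have a parity game with $2^{O(n)}$ vertices and a fixed number of priorities, which can be solved in time $2^{O(n)}$. This proves the upper bounds in (1) and (2), also for unequal capacities.

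For the converses we use the classical simulation of tapes by counters [17]. The cases $b\le1$ are handled by the control. Otherwise let $m=\lfloor\log_2b\rfloor$. A counter of capacity $b$ can hold a stack of at most $m$ bits. Pushing and popping are done by doubling and halving through a scratch counter. A tape of $m$ cells over $\{0,1\}^k$ consists of $2k$ such stacks, and two more counters hold the distances from the head to the ends.

Filling a counter and halving it repeatedly gives the $m$ digits of $b$ that follow the leading $1$, and these are written on the tape. For a suitable $k$, this simulates any given linear-space machine on the binary expansion of $b$. The routines are deterministic, so the simulation works for nondeterministic and for alternating machines. Theorems 9 and 13 now give (1) and (2).

For $b\ge1$, a box automaton on $(b,\dots,b)$ is a two-way nondeterministic $d$-head automaton on the word $1^{b-1}$ between two endmarkers. Monien [18] proved that for every $d$, such automata accept strictly more unary languages with $d+1$ heads than with $d$ heads. With Theorem 9, this gives (3). ∎

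Since $\mathsf{NSPACE}(n)$ is closed under complement [12], so are the uniform Nash spectra, provided that resources may be added. Moreover, the two solution concepts have the same uniform spectra iff $\mathsf{NSPACE}(n)=\mathsf E$.

### 5.3 Fixed games with two resources

The simulation above uses many counters. With unequal capacities two counters suffice for hardness, and by Theorem 14 one counter gives only ultimately periodic sets.

**Theorem 16.** *Let capacities be written in binary. There is a two-player, two-resource reachability game whose Nash spectrum is PSPACE-complete. There is another whose subgame-perfect spectrum is EXPTIME-complete.*

*Proof.* The upper bounds were shown in the proof of Theorem 15. Fix a linear-bounded machine $M$ all of whose computations halt. In the first case it is deterministic and accepts a PSPACE-complete language. In the second it is alternating and accepts an EXPTIME-complete language. Such machines exist by padding and [4].

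Encode tape cells by blocks of bits of a fixed length, with codes for the endmarkers, the head mark and a padding symbol. For a nonempty input $u$, the initial tape is then an $n$-bit number $w$, with $n$ linear in $|u|$. We map $u$ to

$$B=(2^n-1+w,\ 2^n-1).$$

We describe a box automaton, independent of $u$, that simulates $M$ on this input.

It first fills counter 1. It then lowers counter 1 while raising counter 2 until the latter is full, and empties counter 2. The counters now hold $(w,0)$.

Suppose that they hold $(y,0)$ with $y<2^n$. The automaton can increment counter 2 modulo $2^n$: either it executes $\mathsf{up}_2$, or it tests $\mathsf{top}_2$, empties the counter and records a carry. It does this twice for each unit it removes from counter 1, until counter 1 is empty. Counter 2 then holds $2y\bmod2^n$, and a carry has occurred iff the leading one of the $n$ bits of $y$ was set. The automaton adds a bit of its choice and moves the result back to counter 1.

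This implements a queue of $n$ bits in which each removal is paired with an insertion, and hence such a queue of tape cells. The automaton removes three cells into a window in its control, and inserts three padding cells. The window and the queue now form a circular tape, on which one removal and one insertion advance the window by a cell. Whenever the marked cell is in the middle of the window, the automaton performs a step of $M$. In the alternating case, this step is chosen by Eve or Adam according to the state of $M$.

The automaton accepts $B$ iff $M$ accepts $u$. In the alternating case, a halting state of $M$ becomes a state without transitions owned by the loser. Since $M$ always halts, all priorities can be $0$. Theorem 9 and Proposition 12 provide the two reachability games. ∎

## 6 Conclusion

We determined how the solvability of a game with bounded common resources can depend on its capacities. The number of resources is the dimension of a walking automaton. Nash equilibria correspond to nondeterminism, and subgame-perfect equilibria to alternation. Players beyond the second add no further spectra.

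Two questions remain. Reachability and LTL objectives give the same Nash spectra for one resource, and the same uniform Nash spectra when resources may be added. We do not know whether they give the same Nash spectra for a fixed $d\ge2$. It would also be interesting to characterise the spectra of the non-cooperative problem of [7], in which a controller must succeed against every rational response.
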